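# On the Recoverability of Conditional Independence from Temporally Aggregated Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing a causal process over time can destroy the conditional independences on which causal discovery depends. For chains and forks, Fan, Gong and Zhang (2024) showed that the relevant independence survives exactly when either of two integral equations holds. We prove their theorem with one line of three equalities, which shows that its three conditions assert the vanishing of the same numbers. The proof starts from the structural equations. It uses no d-separation, no expansion of densities and no covariance decomposition, and it obtains both integral equations together. It applies to arbitrary measurable mechanisms, whether or not densities exist.

## 1 Introduction

Constraint-based causal discovery infers a graph from conditional independences (Spirtes et al., 2000). A chain $X\to Y\to Z$ or a fork $X\leftarrow Y\to Z$ is detected through the independence of $X$ and $Z$ given $Y$. Often, however, only totals over a time window are recorded. Daily rainfall may drive both umbrella sales and traffic delays, while the analyst sees monthly figures. The monthly rainfall does not reveal how the rain was spread over the days, and this missing information can make the other two totals dependent.

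When does the independence survive aggregation? The main theorem of Fan et al. (2024, Theorem 4.4) answers this question with two equivalent integral equations. Our purpose is to simplify its proof.

### 1.1 Contributions

1. We prove the full theorem (Theorem 3.2) from the single identity (2). The causal model enters once, when we integrate out the noise of $Z$. The same step serves the chain and the fork.
2. We obtain the second integral equation from the first by the symmetry of conditional expectation. This replaces the second half of the original argument. It also shows that the two equations are equivalent for every joint distribution.
3. We make no assumption on densities. The density form of the equations (Remark 3.3) and the sufficient conditions (Corollary 3.4) follow directly.

### 1.2 Related work

Fan et al. (2024) expand two conditional densities as $k$-fold integrals, simplify one by d-separation, and subtract. This yields the first integral equation, and the second is left to an analogous computation. The d-separation step rests on the global Markov property of directed acyclic graphs (Lauritzen et al., 1990), applied to the unrolled process.

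Nogales and Pérez (2017, Theorem 3) characterize when a conditional independence survives replacing the conditioning variable by a function of it. Their work extends a criterion of Phillips (1988); see also van Putten and van Schuppen (1985). Their criterion is a factorization of Markov kernels, and independence given the finer variable is a hypothesis. The symmetry that we use is classical, and its unconditional form appears in their discussion of Phillips's result.

Luo et al. (2026) give a vanishing-covariance criterion for aggregates of i.i.d. units, a setting studied earlier by Chu et al. (2003). Thams and Lundborg (2026) obtain such a criterion for general coarsenings from the law of total covariance. Their argument is the closest to ours, and we borrow their notation $\Delta$. Reaching Theorem 3.2 by that route takes three steps: establish independence given the whole path of $Y$, decompose the covariance, and convert the symmetric criterion into the two one-sided equations. We skip the decomposition and reduce the first step to one use of Fubini's theorem.

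Two further ideas are standard. Testing conditional independence against products of functions goes back at least to Daudin (1980). Its connection with independent noise is described in Kallenberg (2002, Chapter 6).

## 2 Preliminary

### 2.1 Aligned Model and its Temporal Aggregation

**Definition 2.1 (Chain-like and Fork-like Aligned Models).** Let $f_X,f_Y,f_Z$ be measurable real functions. Let the exogenous variables $X_0,Y_0,Z_0$ and $N_{X,t},N_{Y,t},N_{Z,t}$, $t\ge1$, be mutually independent. For $t\ge 1$, set

- *Chain:* $X_t=f_X(X_{t-1},N_{X,t})$ and $Y_t=f_Y(X_t,Y_{t-1},N_{Y,t})$;
- *Fork:* $Y_t=f_Y(Y_{t-1},N_{Y,t})$ and $X_t=f_X(X_{t-1},Y_t,N_{X,t})$.

In both models, $Z_t=f_Z(Y_t,Z_{t-1},N_{Z,t})$.

Write $\mathbf Y=(Y_1,\dots,Y_k)$ and $S_X=\sum_{t=1}^kX_t$, and define $S_Y,S_Z$ in the same way. The aggregates $\overline X,\overline Y,\overline Z$ are these sums divided by a constant $g(k)\neq0$. This scaling does not affect conditional independence.

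### 2.2 Conditional Expectation

Besides Fubini's theorem and the tower property, we use two basic facts (Kallenberg, 2002, Chapters 1 and 6).

- **(F1)** If $\kappa$ is the conditional distribution of $\mathbf Y$ given $G$, then $\int\varphi(G,y)\,\kappa(dy\mid G)=\mathbb E[\varphi(G,\mathbf Y)\mid G]$ almost surely for every bounded measurable $\varphi$.
- **(F2)** For bounded $\xi$ and real random variables $U,W$, we have $\mathbb E[\xi\mid U,W]=0$ almost surely if and only if $\mathbb E[\xi\,\mathbf 1_{\{U\in A\}}\mathbf 1_{\{W\in C\}}]=0$ for all Borel sets $A,C$.

The second fact says only that a finite signed measure on the plane is determined by its values on rectangles.

## 3 Conditional Independence Consistency: One Identity for Three Conditions

### 3.1 Definitions and Problem Formulation

The independence required by a chain or fork is $\overline X\perp\!\!\!\perp\overline Z\mid\overline Y$. By definition, it means that
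$$\operatorname{Cov}\big(\mathbf 1_{\{S_X\in A\}},\mathbf 1_{\{S_Z\in B\}}\mid S_Y\big)=0\quad\text{almost surely, for all Borel }A,B.$$
The problem is to express it through distributions that each involve at most two components of the process.

**Definition 3.1 (Conditional Distributions).** Following the lettering of Fan et al. (2024), let

- $\alpha$ and $\alpha^*$ be the conditional distributions of $S_Z$ and of $S_X$, respectively, given $(S_Y,\mathbf Y)$;
- $\beta$, $\beta^*$ and $\gamma$ be the conditional distributions of $\mathbf Y$ given $(S_Y,S_X)$, given $(S_Y,S_Z)$ and given $S_Y$, respectively.

These always exist, since all the variables are Euclidean.

### 3.2 Necessary and Sufficient Conditions for Consistency

**Theorem 3.2 (Consistency of Chain and Fork; Fan et al., 2024).** *In either model of Definition 2.1, with $2\le k<\infty$, the following are equivalent.*

*(i) $\overline X\perp\!\!\!\perp\overline Z\mid\overline Y$.*

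*(ii) For every Borel set $B$, almost surely,*
$$\int_{\mathbb R^k}\alpha(B\mid S_Y,y)\,\big(\beta(dy\mid S_Y,S_X)-\gamma(dy\mid S_Y)\big)=0.$$

*(iii) For every Borel set $A$, almost surely,*
$$\int_{\mathbb R^k}\alpha^*(A\mid S_Y,y)\,\big(\beta^*(dy\mid S_Y,S_Z)-\gamma(dy\mid S_Y)\big)=0.$$

The proof is in Appendix A. For a bounded variable $\xi$, put
$$\Delta\xi=\mathbb E[\xi\mid\mathbf Y]-\mathbb E[\xi\mid S_Y].\tag{1}$$
This is the part of the prediction of $\xi$ that is lost by summing $\mathbf Y$. For indicators $u,v,w$ of events concerning $S_X,S_Z,S_Y$, respectively, we show that
$$\mathbb E\big[w\operatorname{Cov}(u,v\mid S_Y)\big]\overset{(a)}{=}\mathbb E\big[wu\,(v-\mathbb E[v\mid S_Y])\big]\overset{(b)}{=}\mathbb E[wu\,\Delta v]\overset{(c)}{=}\mathbb E[wv\,\Delta u].\tag{2}$$
Conditions (i), (ii) and (iii) say that the first, third and fourth members always vanish.

**Remark 3.3 (Density Form).** Fan et al. write the equations with densities. When $\alpha$ has a density, (ii) is equivalent to their equation
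$$\int p_{S_Z\mid S_Y,\mathbf Y}(s_Z\mid s_Y,y)\,\big(\beta(dy\mid s_Y,s_X)-\gamma(dy\mid s_Y)\big)=0,\tag{3}$$
and likewise for (iii). As with any equation between conditional densities, (3) is understood up to null sets. The measures $\beta$ and $\gamma$ live on the hyperplane $y_1+\dots+y_k=s_Y$, so their densities, when they exist, are taken on that hyperplane. Appendix B gives the details.

The sufficient conditions of Fan et al. are the cases in which $\Delta u$ or $\Delta v$ is itself zero.

**Corollary 3.4 (Sufficient Conditions).** *If $\overline X\perp\!\!\!\perp\mathbf Y\mid\overline Y$ or $\overline Z\perp\!\!\!\perp\mathbf Y\mid\overline Y$, then (i) holds. The second hypothesis holds in either model when $Z_t=cY_t+N_{Z,t}$. The first holds in the fork when $X_t=cY_t+N_{X,t}$.*

The proof is also in Appendix A. This recovers their Corollary 4.5 and three of the four cases of their Corollary 4.6. The fourth case concerns stationary Gaussian chains and is verified there for $k=2$. It can fail for $k=3$ (Appendix C), which does not affect the main theorem.

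## 4 Conclusion and Limitation

The consistency theorem for chains and forks follows from two operations: integrating out the noise of $Z$, and moving a conditional expectation from one factor to another. Neither depends on the aggregates being sums. The proof therefore applies unchanged to any real measurable summaries of the three paths.

Limitations: The theorem is due to Fan et al., and each operation above is classical. What we add is a derivation with fewer steps and prerequisites. It does not make the criterion easier to test, since $\mathbf Y$ remains unobserved.

## A Proofs for the Consistency Conditions

**Theorem 3.2 (restated).** *In the chain and fork models, (i), (ii) and (iii) are equivalent.*

*Proof.* Fix Borel sets $A,B,C$, and put $u=\mathbf 1_{\{S_X\in A\}}$, $v=\mathbf 1_{\{S_Z\in B\}}$, $w=\mathbf 1_{\{S_Y\in C\}}$. We check the three equalities in (2).

(a) Condition the second member on $S_Y$.

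(b) Iterating the equation for $Z_t$ gives $S_Z=h(\mathbf Y,\varepsilon)$, with $h$ measurable and $\varepsilon=(Z_0,N_{Z,1},\dots,N_{Z,k})$. The equations for $X_t$ and $Y_t$ do not involve $Z$, so $\varepsilon$ is independent of $(S_X,\mathbf Y)$. By Fubini's theorem,
$$\mathbb E[v\mid S_X,\mathbf Y]=b(\mathbf Y),\qquad\text{where } b(y)=\mathbb P\big(h(y,\varepsilon)\in B\big).$$
This is a function of $\mathbf Y$ alone, so it equals $\mathbb E[v\mid\mathbf Y]$. Since $wu$ is a function of $(S_X,\mathbf Y)$, we get $\mathbb E[wuv]=\mathbb E\big[wu\,\mathbb E[v\mid\mathbf Y]\big]$, which is (b).

(c) Let $G$ be $\mathbf Y$ or $S_Y$. In both cases $w$ is a function of $G$, so conditioning on $G$ gives
$$\mathbb E\big[wu\,\mathbb E[v\mid G]\big]=\mathbb E\big[w\,\mathbb E[u\mid G]\,\mathbb E[v\mid G]\big]=\mathbb E\big[wv\,\mathbb E[u\mid G]\big].$$
Subtracting the two cases gives (c).

Finally, $S_Y$ is a function of $\mathbf Y$, so $\alpha(B\mid S_Y,\mathbf Y)=\mathbb E[v\mid\mathbf Y]$ and $\alpha^*(A\mid S_Y,\mathbf Y)=\mathbb E[u\mid\mathbf Y]$. By (F1) and the tower property, the integrals in (ii) and (iii) are $\mathbb E[\Delta v\mid S_X,S_Y]$ and $\mathbb E[\Delta u\mid S_Z,S_Y]$. By (F2), conditions (i), (ii) and (iii) thus state that the first, third and fourth members of (2), respectively, vanish for all $A,B,C$. These members are equal. ∎

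**Corollary 3.4 (restated).** *Each of $\overline X\perp\!\!\!\perp\mathbf Y\mid\overline Y$ and $\overline Z\perp\!\!\!\perp\mathbf Y\mid\overline Y$ implies (i). The second holds if $Z_t=cY_t+N_{Z,t}$, and the first holds in the fork if $X_t=cY_t+N_{X,t}$.*

*Proof.* The two independences say that $\Delta u=0$ for all $A$ and that $\Delta v=0$ for all $B$, respectively. Either makes (2) vanish.

If $Z_t=cY_t+N_{Z,t}$, then $h(y,\varepsilon)=c\sum_ty_t+\sum_tN_{Z,t}$. Hence $\mathbb E[v\mid\mathbf Y]=b(\mathbf Y)$ is a function of $S_Y$, and $\Delta v=0$. In the fork, the roles of $X$ and $Z$ can be exchanged. ∎

## B Proof for the Density Form

This appendix translates between the two notations of Remark 3.3. It is not used in Appendix A.

Suppose that $\alpha$ has a jointly measurable density with respect to a $\sigma$-finite measure $\mu$, such as Lebesgue measure. Let $I(s_X,s_Y,s_Z)$ be the left side of (3). By Tonelli's theorem, $I(s_X,s_Y,\cdot)$ is a difference of two probability densities, and the integral in (ii) equals $\int_BI(S_X,S_Y,z)\,\mu(dz)$.

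If $I=0$ almost everywhere for $\mathbb P_{(S_X,S_Y)}\otimes\mu$, then (ii) follows. Conversely, apply (ii) to the countably many sets $B=(-\infty,q]$ with $q$ rational. Outside one null set of pairs $(s_X,s_Y)$, all these integrals vanish, so $I(s_X,s_Y,\cdot)=0$ $\mu$-almost everywhere. Exchanging the letters $X$ and $Z$ gives the statement for (iii).

When $I$ is continuous, (3) therefore holds at every point of the support of $\mathbb P_{(S_X,S_Y)}\otimes\mu$. For arbitrary versions of Lebesgue densities, the null sets cannot be dropped. Changing the density at a single value of $s_Z$ alters no distribution, yet it can make $I$ nonzero at any chosen pair $(s_X,s_Y)$ where $\beta\ne\gamma$.

## C Example for the Stationary Gaussian Chain

The fourth case of Corollary 4.6 in Fan et al. (2024) asserts that $\overline X\perp\!\!\!\perp\mathbf Y\mid\overline Y$ in a stationary Gaussian chain with $Y_t=cX_t+N_{Y,t}$.

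Take $k=3$ and $c=1$, with standard Gaussian $N_{Y,t}$. Let $X$ be a stationary Gaussian AR(1) process with variance $1$ and coefficient $1/2$. Then
$$\operatorname{Cov}(S_X,\mathbf Y)=\big(\tfrac74,\,2,\,\tfrac74\big),\qquad \operatorname{Cov}(S_Y,\mathbf Y)=\big(\tfrac{11}4,\,3,\,\tfrac{11}4\big).$$
Summing the entries gives $\operatorname{Cov}(S_X,S_Y)=11/2$ and $\operatorname{Var}(S_Y)=17/2$. Therefore
$$\operatorname{Cov}(S_X,Y_2\mid S_Y)=2-\frac{(11/2)\cdot3}{17/2}=\frac1{17}\neq0,$$
so $\overline X$ and $\mathbf Y$ are dependent given $\overline Y$.
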